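# Fair Attribution with Private Costs: Exact Shapley Payments and Truthfulness in Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the fair attribution model of Balkanski and Singer, a buyer hires a set of sellers and divides her budget among them in proportion to their Shapley values, and each share must cover the seller's cost. The model assumes that costs are known. We remove this assumption. For every monotone subadditive utility function, we construct a mechanism that is truthful in expectation and whose expected value is a constant fraction of the optimum without fairness or incentive constraints. In every realization it is individually rational and pays exact Shapley shares of the whole budget. For monotone submodular functions the approximation ratio is 41.

The subadditive result follows from a general reduction. For subadditive utilities, and any rule for dividing the budget that credits no seller with more than her stand-alone value, truthfulness in expectation costs only a universal constant factor beyond the rule's price of fairness. This also covers the nucleolus on submodular functions. With complementarities, in contrast, truthful mechanisms with Shapley payments can lose a factor linear in the number of sellers, even against the best fair solution. Our mechanisms are explicit but do not run in polynomial time.

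## 1 Introduction

A buyer who spends a fixed budget on the services of many sellers faces two demands. She needs the sellers to reveal their costs, and she is often expected to pay them according to what they contribute. Budget feasible mechanism design [26] meets the first demand by paying threshold prices, which need not reflect contribution. Fair attribution, introduced by Balkanski and Singer [4], meets the second by dividing the budget in proportion to Shapley values, but it takes the costs to be public. For submodular utilities, either demand alone can be met at a constant loss in the buyer's utility.

Applications usually make both demands. A platform that buys data or content may commit to a Shapley formula, and yet it cannot observe what its suppliers spend. This leaves the designer little room. The axioms of [4] determine every payment once the set of hired sellers is known, so payments, the usual source of incentives, are no longer hers to choose.

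**Fair attribution with private costs.** We study mechanisms that receive reported costs and decide only whom to hire, possibly at random. The hired sellers always receive their Shapley shares of the budget, and these shares must cover their reported costs. Our question is the following.

*Can a mechanism that always pays Shapley shares be truthful and approximately optimal?*

### 1.1 Truthful Shapley-fair mechanisms

Call a set of agents *feasible* if the Shapley share of each member covers her reported cost. With known costs, the buyer would hire the most valuable feasible set. With private costs this rule is easy to manipulate.

**Example: holding out.** Suppose that the budget is 1, all costs are 0, and every nonempty set $S\subseteq\{1,\dots,n\}$ has value $1+\epsilon\sum_{i\in S}2^{-i}$ for a tiny $\epsilon>0$. This is a weighted coverage function. The most valuable feasible set contains everyone and pays each agent about $1/n$.

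Now let agent $i$ report a cost slightly below $1/i$. Sets of more than $i$ agents that contain her become infeasible. The set $\{1,\dots,i\}$ is worth more than any set without her, so it is hired, and she receives about $1/i$. Paying every agent what she could get by holding out would take about $\ln n$ times the budget.

**Paying with probability.** One instrument remains available. An agent who is hired alone receives the whole budget, and this is fair. A small chance of being hired alone can therefore reward an agent for not holding out.

Suppose that an agent of cost $c$ is offered $1/10$ and could obtain $1/5$ by refusing. If she accepts, we add a lottery ticket for being hired alone, with $1/9$ of the weight of the original outcome. The ticket is worth $(1-c)/9$. This makes up for the lost $1/10$ exactly when $c\le 1/10$, which is exactly when she ought to accept.

The difficulty is that only one ticket can win. The tickets of all agents must have constant total weight, so the amounts that agents can obtain by holding out must sum to a constant multiple of the budget. Our main technical result is that a suitable random order of preference over sets achieves this in expectation, for every way of dividing the budget.

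### 1.2 Main Results

Throughout, *truthful* means truthful in expectation: whatever the others report, reporting her cost maximizes an agent's expected profit. The benchmark is the most valuable set whose total cost is within the budget.

**Theorem 1.** *For every monotone subadditive utility function there is a truthful Shapley-fair mechanism with a constant approximation ratio. In every realization it hires a nonempty set, divides the entire budget in proportion to the Shapley values of that set, and covers the reported cost of each hired agent. The ratio is at most 4704, and at most 41 if the function is monotone submodular.*

We have not tried to optimize the constants. Balkanski and Singer proved a tight ratio of 3 for submodular functions with known costs. They asked whether anything better than the trivial ratio $n$ is possible for subadditive functions. For monotone functions, Theorem 1 gives a constant ratio even without knowledge of the costs.

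**Other notions of fairness.** Our treatment of incentives uses almost nothing about the Shapley value. Take a subadditive function and any rule for dividing the budget that credits no agent with more than her stand-alone value. If the rule loses a factor of at most $\rho$ with known costs, on every subset of the agents, then a truthful mechanism that obeys the rule loses at most $336\rho$ (Theorem 2). In particular, we get constant ratios for the Shapley value and the nucleolus on all nonnegative submodular functions, monotone or not (Theorem 5).

**Complementarities.** Some restriction on the utility is necessary. There are monotone functions for which every truthful Shapley-fair mechanism loses a factor $\Omega(n)$ against the best *fair* solution (Theorem 6).

### 1.3 Paper organization

Section 2 sets up the model. Section 3 turns an order of preference over sets into a truthful lottery. Section 4 constructs the random order and proves the reduction and the result for subadditive functions. Section 5 improves the ratio for monotone submodular functions, and Section 6 treats the nucleolus. Section 7 gives the lower bound and a universally truthful variant with relaxed payments. Section 8 lists open questions.

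### 1.4 Related work

The model, the Shapley payments and their axiomatic justification come from Balkanski and Singer [4], building on Shapley [25]. The closest work with private costs is that of Anagnostides et al. [1]. They use the same payments in a game where each agent decides whether to participate. For monotone submodular utilities, they show that this game may have no pure Nash equilibrium, and that in large markets its coarse correlated equilibria are within a factor $2+o(1)$ of optimal. In our setting the buyer selects the agents, truthful reporting is a dominant strategy, and every realization is individually rational.

Fan, Rotello and Karimireddy [10] show in a data market model that Shapley pricing, combined with the welfare-maximizing allocation, is manipulable. They replace it by Myerson or VCG payments. Greco and Scarcello [13] obtain truthfulness and Shapley utilities in allocation problems where reports can be verified.

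Budget feasible mechanisms were introduced by Singer [26] and developed in, among others, [6, 9, 3]. For subadditive utilities, Bei et al. [5] proved that a constant ratio is attainable. Neogi, Pashkovich and Swamy gave an explicit exponential-time mechanism with a constant ratio [18], and an $O(\log\log n)$ ratio in polynomial time with demand queries [19]. These mechanisms are deterministic or universally truthful, which is a stronger guarantee than ours, but they are free to choose their payments. From this literature we borrow the use of a random sample to estimate the optimum, and the separate treatment of the most valuable agent.

In submodular cost sharing, Shapley prices are compatible with truthfulness because the departure of one agent makes the others' terms worse [15]. In procurement with monotone submodular utilities a departure improves the others' terms, so that argument does not apply. The conflict between truthfulness and fair prices has also been studied for digital goods [12].

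Several of our tools have well-known antecedents. The weights of our tickets come from the indifference conditions behind the payment formulas of Myerson [17] and of Archer and Tardos [2]. Allocation is used in place of money in [7], and lists of priced outcomes appear in the study of nonbossy mechanisms [21]. We analyze random perturbations one coordinate at a time, as in the isolation lemma [16], and we use a version of Russo's formula [23]. Our bound for known costs uses the potential of Hart and Mas-Colell [14], which Dobzinski and Ovadia [8] applied to subadditive cost sharing.

## 2 Preliminaries

**Setup.** The agents are $N=\{1,\dots,n\}$, and we scale the budget to 1. The buyer has a public utility function $f:2^N\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Agent $i$ has a private cost $c_i\in[0,1]$ and submits a bid $b_i\in[0,1]$. If costs above the budget are possible, one first discards the agents who bid above 1. This preserves our guarantees, because an agent with such a cost can only lose by being hired.

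We write $i$ for $\{i\}$, $c(S)=\sum_{i\in S}c_i$, and $f_T(i)=f(T\cup i)-f(T)$. We fix an agent $i^*$ of largest stand-alone value and put $M=f(i^*)$ and $N'=N\setminus i^*$.

**Utility functions.** The function $f$ is *monotone* if $f(S)\le f(T)$ whenever $S\subseteq T$. It is *subadditive* if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$. It is *submodular* if $f_S(i)\ge f_T(i)$ whenever $S\subseteq T$ and $i\notin T$. Nonnegative submodular functions are subadditive. A subadditive function with $M=0$ is identically zero, so for subadditive functions we assume $M>0$.

**Attribution rules.** An *attribution rule* $p$ assigns to every nonempty set $S$ real payments $p_i(S)$, $i\in S$, that sum to 1. We put $p_i(S)=0$ for $i\notin S$. The *Shapley value* of $i\in S$ is
$$\phi_i(S)=\sum_{T\subseteq S\setminus i}\frac{|T|!\,(|S|-|T|-1)!}{|S|!}\,f_T(i).$$
This is her expected marginal contribution when the members of $S$ arrive in uniformly random order. The *Shapley rule* is $p_i(S)=\phi_i(S)/f(S)$, with an equal split by convention when $f(S)=0$.

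A rule satisfies the *stand-alone condition* if
$$p_i(S)\,f(S)\le f(i)\qquad\text{for all } i\in S\subseteq N. \tag{1}$$
The Shapley rule satisfies (1) for subadditive $f$, since then $f_T(i)\le f(i)$ for every $T$.

**Fairness and truthfulness.** A set $S$ is *feasible* for bids $b$ if $p_i(S)\ge b_i$ for all $i\in S$. The empty set and all singletons are always feasible, and all payments in a feasible set lie in $[0,1]$.

A *$p$-fair mechanism* maps each bid vector to a distribution over feasible sets, hires a set $S$ drawn from it, and pays $p(S)$. For the Shapley rule we call it *Shapley-fair*. The profit of agent $i$ is $p_i(S)-c_i$ if she is hired and 0 otherwise. The mechanism is *truthful* if, for all $i$, $c_i$ and $b_{-i}$, the bid $b_i=c_i$ maximizes her expected profit.

**Approximation.** For $R\subseteq N$, let
$$\mathrm{OPT}(R)=\max\{f(S): S\subseteq R,\ c(S)\le1\},$$
$$\mathrm{FAIR}(R)=\max\{f(S): S\subseteq R,\ S\text{ is feasible for }c\}.$$
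A mechanism is an *$\alpha$-approximation* if, for every cost vector, its expected value under truthful bids is at least $\mathrm{OPT}(N)/\alpha$. For $\rho\ge1$, the rule $p$ has *price of fairness at most $\rho$* on $f$ if $\mathrm{OPT}(R)\le\rho\,\mathrm{FAIR}(R)$ for every cost vector and every $R\subseteq N$.

## 3 Incentives without Control of Payments

In this section the attribution rule and the utility function are arbitrary.

**Priority lists.** A *priority list* is a sequence of distinct subsets of $N'$ that ends with $\emptyset$. Given the bids, it *selects* its first feasible set, which we denote by $S$.

A *fallback* of agent $i$ is a feasible set on the list that comes strictly before every feasible set on the list that omits $i$. Every fallback contains $i$. She has a fallback if and only if $i\in S$, and in that case $S$ is her first one.

For $i\in S$, read her payments in her fallbacks in list order, and keep those that are strictly larger than all earlier ones. Call these *records* $q_1<\dots<q_r$, so that $q_1=p_i(S)$. Her *threshold* and her *ticket* are
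$$\theta_i=q_r,\qquad y_i=\sum_{j=1}^{r-1}\frac{q_{j+1}-q_j}{1-q_j}.$$
The denominators are positive because $q_j<q_r\le1$. For $i\notin S$ we set $\theta_i=y_i=0$.

**Lemma 1.** *Fix a priority list, an agent $i$ and the other agents' bids. The quantity*
$$U(b_i)=\big(p_i(S)-c_i\big)\mathbf 1[i\in S]+y_i\,(1-c_i)$$
*is maximized at $b_i=c_i$.*

*Proof.* Let $q_1<\dots<q_r$ be her records when she bids 0. If there are none, she is never selected and $U\equiv0$.

Her bid does not affect the feasibility of sets that omit her. Bidding $b_i$ therefore deletes exactly those fallbacks that pay her less than $b_i$, and her records become those $q_j$ that are at least $b_i$. If $q_j$ is the first of these, then $U$ equals
$$U_j=q_j-c_i+(1-c_i)\sum_{k=j}^{r-1}\frac{q_{k+1}-q_k}{1-q_k}.$$
If $b_i>q_r$, then $U$ equals $U_{r+1}:=0$. We have
$$U_j-U_{j+1}=\frac{q_{j+1}-q_j}{1-q_j}\,(q_j-c_i)\quad(j<r),\qquad U_r-U_{r+1}=q_r-c_i.$$
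Thus $U_j<U_{j+1}$ when $q_j<c_i$, and $U_j\ge U_{j+1}$ when $q_j\ge c_i$. The maximum is attained at the first $j$ with $q_j\ge c_i$, or at $r+1$ if there is no such $j$. This is the index produced by the bid $c_i$. □

**From lists to lotteries.** A *random priority rule* draws a seed independently of the bids. The seed determines a set $R\subseteq N'$ of *eligible* agents. The seed and the bids of $N'\setminus R$ together determine a priority list of subsets of $R$. The *weight* of the rule at bids $b$ is
$$W(b)=\Pr[S\ne\emptyset]+\sum_{i\in N'}\mathbb E[y_i],$$
where probabilities and expectations are over the seed.

> **ALGORITHM 1: LOTTERY**
>
> **Input:** bids, a random priority rule, and a number $K>0$ such that $W(b)\le K$ for all $b$.
>
> Take exactly one of the following actions.
>
> - For each nonempty $T$, with probability $\Pr[S=T]/K$, hire $T$.
> - For each $i\in N'$, with probability $\mathbb E[y_i]/K$, hire $\{i\}$.
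> - With the remaining probability $1-W(b)/K$, hire $\{i^*\}$.
>
> Pay the hired set according to $p$.

**Lemma 2.** *LOTTERY is $p$-fair and truthful, and it always hires a nonempty set. Its expected value is at least*
$$\frac{\mathbb E[f(S)]+(K-W(b))\,M}{K}.$$
*Moreover, for any random priority rule whose feasible listed sets pay no agent more than $\beta<1$,*
$$W(b)\le\frac1{1-\beta}\sum_{i\in N'}\mathbb E[\theta_i]. \tag{2}$$

*Proof.* Every hired set is nonempty and feasible. The bound on the value counts the first and third actions.

The bid of $i^*$ has no effect on the outcome. The expected profit of an agent $i\in N'$ is $\mathbb E[U(b_i)]/K$. For a seed that makes her ineligible, $U$ is zero whatever she bids. For a seed that makes her eligible, the list does not depend on her bid, so Lemma 1 applies. This proves truthfulness.

For (2), note that $y_i\le(\theta_i-p_i(S))/(1-\beta)$, and hence $p_i(S)+y_i\le\theta_i/(1-\beta)$. Now sum over $i$, use $\sum_i p_i(S)=\mathbf 1[S\neq\emptyset]$, and take expectations. □

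## 4 Truthful Fair Optimization

By Lemma 2, it remains to find a random priority rule that selects a valuable set and whose thresholds have constant expected sum. The example in Section 1.1 shows that ordering the sets by value does not suffice.

### 4.1 Random handicaps make thresholds small

Fix a set $A\subseteq N'$, a *cutoff* $t\in(0,1]$, and a *base score* $w(T)\in\mathbb R\cup\{-\infty\}$ for each nonempty $T\subseteq A$. Every $i\in A$ independently draws a *handicap* $z_i\in(0,1)$ with density $2z$. The eligible agents are $R=\{i\in A:z_i<t\}$. The *score* of a set is
$$\Psi(T)=w(T)+\sum_{i\in T}(t-z_i)\,p_i(T),\qquad \Psi(\emptyset)=0.$$
The *handicap list* consists of the subsets of $R$ with positive score, in decreasing order of score, followed by $\emptyset$. Ties are broken in a fixed order. The list does not depend on the bids of $A$, and we hold all bids fixed in this subsection.

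Each handicap is weighted by the agent's payment. So if an agent has a fallback that pays her well, lowering her handicap favors that fallback over the sets that pay her little. This lets us charge her threshold to what she is actually paid at other values of her handicap.

To make this precise, fix $i\in A$ and the other handicaps $z_{-i}$. Let $g_{-i}$ be the largest score of a feasible subset of $R\setminus i$. For $x\in[0,t]$, let $g_i(x)$ be the largest score of a feasible subset of $R\cup i$ when $z_i=x$. Both maxima include the empty set. Define
$$u_i(x)=g_i(x)-g_{-i}\ge 0,\qquad \Delta_i=u_i(t).$$
The function $u_i$ is a maximum of finitely many affine functions, and the one that belongs to a set $T$ has slope $-p_i(T)\le0$. It is therefore convex and piecewise linear.

Let $\pi_i(x)$ be the payment to $i$ in the selected set when $z_i=x<t$. The selected set attains $g_i(x)$, so
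$$\pi_i(x)=-u_i'(x)\quad\text{for all but finitely many }x\in(0,t). \tag{3}$$

**Lemma 3.** *For every attribution rule, all base scores, every cutoff $t$ and every $i\in A$,*
$$\mathbb E[\theta_i]\le4\,\mathbb E[p_i(S)]+4t\,\mathbb E[\Delta_i].$$

*Proof.* Fix $z_{-i}$, and let $\theta_i(x)$ be her threshold when $z_i=x<t$. If $\theta_i(x)>0$, some fallback $T$ pays her $\theta_i(x)$. This set precedes every feasible listed set that omits her, including $\emptyset$. Unlisted subsets of $R$ have score at most 0. Hence $\Psi(T)\ge g_{-i}$.

Lowering $z_i$ from $x$ to $x/2$ raises $\Psi(T)$ by $x\theta_i(x)/2$. Therefore
$$u_i(x/2)\ge x\,\theta_i(x)/2,$$
and this also holds when $\theta_i(x)=0$. An ineligible agent has threshold 0, so
$$\mathbb E[\theta_i\mid z_{-i}]=\int_0^t2x\,\theta_i(x)\,dx\le4\int_0^tu_i(x/2)\,dx=8\int_0^{t/2}u_i(x)\,dx.$$
By (3) we have $u_i(x)=\Delta_i+\int_x^t\pi_i(s)\,ds$. Exchanging the order of integration gives
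$$8\int_0^{t/2}u_i(x)\,dx=4t\Delta_i+8\int_0^t\min\{s,t/2\}\,\pi_i(s)\,ds\le4t\Delta_i+4\int_0^t2s\,\pi_i(s)\,ds.$$
The last integral is $\mathbb E[p_i(S)\mid z_{-i}]$. Averaging over $z_{-i}$ completes the proof. □

**A random cutoff.** The term $\Delta_i$ measures how much the best score depends on agent $i$ when she is barely eligible. For a given cutoff, the sum of these terms can be large. However, it is controlled by the rate at which the expected best score grows with the cutoff. When scores are bounded, this rate is small on average.

**Lemma 4.** *Let $\mathcal C$ be any family of nonempty subsets of $A$. Let $w(T)=0$ for $T\in\mathcal C$ and $w(T)=-\infty$ otherwise. The handicap list selects a member of $\mathcal C$ whenever $R$ contains a feasible member of $\mathcal C$, and selects $\emptyset$ otherwise. If $t$ is uniform on $(0,1)$ and independent of the handicaps, then for every attribution rule and all bids,*
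$$\sum_{i\in A}\mathbb E[\theta_i]\le4.$$

*Proof.* The payments in a feasible $T\in\mathcal C$ are nonnegative and sum to 1. If $T\subseteq R$, its score therefore lies in $(0,t]$. This gives the first claim.

For $X\subseteq A$ and $z\in[0,t]^X$, let $g_X(z,t)$ be the largest score of a feasible subset of $X$. If $X$ contains no feasible member of $\mathcal C$, then $g_X=0$. Otherwise
$$g_X(z,t)=t-\min_T\sum_{j\in T}z_j\,p_j(T),$$
where $T$ ranges over the feasible members of $\mathcal C$ inside $X$. Each agent is ineligible with probability $1-t^2$. The expected score of the selected set at cutoff $t$ is thus
$$G(t)=\sum_{X\subseteq A}(1-t^2)^{|A\setminus X|}\int_{[0,t]^X}g_X(z,t)\prod_{j\in X}2z_j\,dz.$$
The integrands are continuous in $z$ and affine in $t$, so $G$ is continuously differentiable. Its derivative has three parts.

- Differentiating the integrands gives $\Pr[S\ne\emptyset\mid t]$.
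- For each $i$, differentiating the upper limit of $z_i$ in the terms with $i\in X$ gives $2t\,\mathbb E[g_i(t)\mid t]$.
- For each $i$, differentiating her factor $1-t^2$ in the terms with $i\notin X$ gives $-2t\,\mathbb E[g_{-i}\mid t]$.

Hence
$$G'(t)=\Pr[S\neq\emptyset\mid t]+2t\sum_{i\in A}\mathbb E[\Delta_i\mid t].$$
Summing Lemma 3 over the agents yields
$$\sum_{i\in A}\mathbb E[\theta_i\mid t]\le4\Pr[S\ne\emptyset\mid t]+2\big(G'(t)-\Pr[S\ne\emptyset\mid t]\big)\le2+2G'(t).$$
Since $0\le G\le1$, the integral of the right side over $(0,1)$ is at most 4. □

### 4.2 Truthfulness costs a constant factor

We apply Lemma 4 to the family of sets whose value reaches a target. The target is estimated from a sample of agents who are not eligible.

> **ALGORITHM 2: HANDICAP** (a random priority rule with parameter $\rho$)
>
> 1. Put each agent of $N'$ in a sample $Q$ independently with probability $1/2$. Let $A=N'\setminus Q$.
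> 2. Let $V=\mathrm{OPT}(Q)/(2\rho)$, computed with the bids of $Q$ as costs.
> 3. Let $\mathcal C=\{T\subseteq A: f(T)\ge\max\{V,5M\}\}$.
> 4. Draw a uniform cutoff $t$ and the handicaps. Return the handicap list for $\mathcal C$, as in Lemma 4.

The seed is $(Q,t,z)$, and the list depends on the bids only through $Q$. So this is indeed a random priority rule.

If $f$ is subadditive, then $R\mapsto\mathrm{OPT}(R)$ is monotone and subadditive, and it is at most $M$ on singletons. The next lemma is a variant of the sampling lemmas in [5, 18].

**Lemma 5.** *If $f$ is subadditive, then*
$$\mathbb E\big[\min\{\mathrm{OPT}(Q),\mathrm{OPT}(A)\}\big]\ge\frac{\mathrm{OPT}(N)-2M}{4}.$$

*Proof.* Let $a=(\mathrm{OPT}(N)-2M)/2$. We may assume $a>0$. Note that $\mathrm{OPT}(N')\ge2a+M$. Let $N_1\subseteq N'$ be a minimal set with $\mathrm{OPT}(N_1)\ge a$. Then $\mathrm{OPT}(N_1)\le a+M$, so $N_2=N'\setminus N_1$ also has $\mathrm{OPT}(N_2)\ge a$.

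The sample splits each $N_j$ into two parts. Condition on these two unordered splits. In $N_j$, call one part heavy and the other light, with OPT values $H_j\ge L_j$. By subadditivity, $H_j+L_j\ge a$.

With probability $1/2$ the two heavy parts lie on opposite sides of $(Q,A)$, and both sides have OPT value at least $\min\{H_1,H_2\}$. Otherwise both sides have OPT value at least $\max\{L_1,L_2\}$. These two bounds sum to at least $a$, so the expectation is at least $a/2$. □

**Theorem 2.** *Let $f$ be subadditive. Let $p$ be an attribution rule that satisfies the stand-alone condition and has price of fairness at most $\rho$ on $f$. Then LOTTERY, applied to HANDICAP with $K=6$, is a truthful $p$-fair $336\rho$-approximation.*

*Proof.* By (1), no set in $\mathcal C$ pays any agent more than $1/5$. Lemma 4, applied conditionally on $Q$, and inequality (2) give $W(b)\le5$ for all bids. By Lemma 2, the mechanism is truthful and $p$-fair, and its expected value is at least $(\mathbb E[f(S)]+M)/6$.

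Now suppose that the bids are truthful, and condition on $Q$. Let $\eta(s)$ be the probability that a set containing each agent of $A$ independently with probability $s$ has OPT value at least $\mathrm{OPT}(A)/2$. By subadditivity, either such a set or its complement in $A$ has this property. Thus $\eta(s)+\eta(1-s)\ge1$. Given $t$, the set $R$ contains each agent of $A$ independently with probability $t^2$. Therefore
$$\Pr\Big[\mathrm{OPT}(R)\ge\tfrac12\mathrm{OPT}(A)\ \Big|\ Q\Big]=\int_0^1\frac{\eta(s)}{2\sqrt s}\,ds\ge\int_{1/2}^1\frac{\eta(s)+\eta(1-s)}{2\sqrt s}\,ds\ge1-\frac1{\sqrt2}>\frac27.$$

Suppose that $\mathrm{OPT}(Q)\le\mathrm{OPT}(A)$ and that this event occurs. Then $\mathrm{FAIR}(R)\ge\mathrm{OPT}(R)/\rho\ge V$. If also $V\ge5M$, then $R$ contains a feasible member of $\mathcal C$, and so $f(S)\ge V$. It follows that
$$\mathbb E[f(S)\mid Q]\ge\tfrac27\max\{V-5M,0\}\qquad\text{whenever }\mathrm{OPT}(Q)\le\mathrm{OPT}(A).$$
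The pairs $(Q,A)$ and $(A,Q)$ have the same distribution. Using this symmetry, then Lemma 5, and then $\rho\ge1$, we get
$$\begin{aligned}\mathbb E[f(S)]&\ge\frac17\,\mathbb E\left[\frac{\min\{\mathrm{OPT}(Q),\mathrm{OPT}(A)\}}{2\rho}-5M\right]\\&\ge\frac17\left(\frac{\mathrm{OPT}(N)-2M}{8\rho}-5M\right)\ \ge\ \frac{\mathrm{OPT}(N)}{56\rho}-\frac34M.\end{aligned}$$
Hence
$$\mathbb E[f(S)]+M\ge\frac{\mathrm{OPT}(N)}{56\rho}, \tag{4}$$
and dividing by 6 proves the theorem. □

### 4.3 The main result: subadditive utilities

To apply Theorem 2 to the Shapley rule, we need to bound its price of fairness.

**Lemma 6.** *The Shapley rule has price of fairness at most 14 on every monotone subadditive function.*

*Proof.* For a set $S$ and $x\in[0,1]$, let $F_S(x)$ be the expected value of a random subset of $S$ that contains each member independently with probability $x$. This is a polynomial in $x$ that vanishes at 0. Define
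$$P(S)=\int_0^1\frac{F_S(x)}{x}\,dx.$$
This is the potential of Hart and Mas-Colell [14], written through Owen's multilinear extension [20]. For $i\in S$, the beta integral gives
$$P(S)-P(S\setminus i)=\sum_{T\subseteq S\setminus i}f_T(i)\int_0^1x^{|T|}(1-x)^{|S|-|T|-1}\,dx=\phi_i(S). \tag{5}$$

We claim that every set $T$ with $c(T)\le1/3$ has a feasible subset of value at least $f(T)/4$. We may assume $f(T)>0$. Choose $S\subseteq T$ to maximize $P(S)-f(T)\,c(S)$. Comparing $S$ with $T$ gives $P(T)-P(S)\le f(T)/3$.

Let $D(x)=F_T(x)-F_S(x)$. Monotonicity gives $D(x)\ge0$ and $F_S(x)\le f(S)$. Subadditivity, applied to a random subset and its complement as in [11], gives $F_T(x)+F_T(1-x)\ge f(T)$. Therefore
$$P(T)-P(S)=\int_0^1\frac{D(x)}x\,dx\ge\int_{1/2}^1\frac{D(x)+D(1-x)}x\,dx\ge\big(f(T)-2f(S)\big)\ln2.$$
Since $3\ln2>2$, the two bounds imply $f(S)\ge f(T)/4>0$. Comparing $S$ with $S\setminus i$ and using (5) gives
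$$\phi_i(S)\ge f(T)\,c_i\ge f(S)\,c_i\qquad\text{for all }i\in S.$$
So $S$ is feasible, which proves the claim.

Now take a set that attains $\mathrm{OPT}(R)$. Place its agents consecutively in $[0,1]$, as intervals whose lengths are their costs. At most two of these intervals contain $1/3$ or $2/3$ in their interior. The remaining agents form three sets, each of cost at most $1/3$. By the claim, each of these sets has value at most $4\,\mathrm{FAIR}(R)$. Each exceptional agent has value at most $\mathrm{FAIR}(R)$, because singletons are feasible. Subadditivity gives $\mathrm{OPT}(R)\le14\,\mathrm{FAIR}(R)$. □

Theorem 2 with $\rho=14$ now gives the subadditive part of Theorem 1.

**Theorem 3.** *For every monotone subadditive function there is a truthful Shapley-fair mechanism that always hires a nonempty set and is a 4704-approximation.*

### 4.4 Computation

Like the main theorem of [4], these results place no limit on computation. The mechanism orders exponentially many sets, uses exact Shapley values, and sets its probabilities by taking expectations over the seed. For subadditive functions, polynomially many value queries cannot give a constant ratio even without fairness (see [26, 19]). For narrower classes, such as coverage functions, we do not know whether a polynomial-time mechanism with our guarantees exists.

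## 5 A Special Case: Monotone Submodular Utilities

For monotone submodular functions, neither the sample nor the random cutoff is needed. We first restate the bound of Balkanski and Singer [4, Theorem 4 and Section 6] in the form that we use, with a short proof.

**Lemma 7.** *Let $f$ be submodular, and suppose that $p_i(S)f(S)\ge f_{S\setminus i}(i)$ whenever $i\in S$ and $f(S)>0$. For nonempty $R$, let $M_R=\max_{i\in R}f(i)$. Then $\mathrm{OPT}(R)\le2\,\mathrm{FAIR}(R)+M_R$. In particular, the price of fairness is at most 3.*

*Proof.* Let $T$ attain $\mathrm{OPT}(R)$. We may assume $f(T)>M_R$. Put $\lambda=(f(T)+M_R)/2$, and choose $D\subseteq T$ to maximize $f(D)-\lambda c(D)$. Then $f(D)\ge f(T)-\lambda=\lambda-M_R$, and $f_{D\setminus i}(i)\ge\lambda c_i$ for all $i\in D$.

Delete agents from $D$ one at a time until the value is at most $\lambda$. Each deletion loses at most $M_R$, so the resulting set $S$ has $0<\lambda-M_R\le f(S)\le\lambda$. For every $i\in S$,
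$$p_i(S)f(S)\ge f_{S\setminus i}(i)\ge f_{D\setminus i}(i)\ge\lambda c_i\ge f(S)\,c_i.$$
So $S$ is feasible, and $\mathrm{FAIR}(R)\ge(f(T)-M_R)/2$. The last assertion follows from $M_R\le\mathrm{FAIR}(R)$. □

The Shapley rule satisfies the hypothesis, because submodularity gives $\phi_i(S)\ge f_{S\setminus i}(i)$.

We use the handicap list with $A=N'$, $t=1$ and $w(T)=\ln\frac{f(T)}{10M}-1$, where $\ln 0=-\infty$. The score of a nonempty set is then
$$\Psi(T)=\ln\frac{f(T)}{10M}-\sum_{i\in T}z_i\,p_i(T).$$
A feasible set with positive score has value above $10M$. By (1), it pays no agent more than $1/10$.

**Lemma 8.** *For a monotone submodular function and the Shapley rule, this list satisfies $\mathbb E[\theta_i]\le9\,\mathbb E[p_i(S)]$ for all bids and every $i\in N'$.*

*Proof.* Fix $z_{-i}$ and suppose that $\Delta_i>0$. Let $T$ be a feasible set of largest score at $z_i=1$. Then $i\in T$ and $\Psi(T)>0$, so $q:=p_i(T)\le1/10$. Also
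$$f(T\setminus i)\ge f(T)-\phi_i(T)=(1-q)f(T)>0.$$

Deleting $i$ from a uniformly random order of $T$ leaves a uniformly random order of $T\setminus i$. By submodularity, $\phi_j(T\setminus i)\ge\phi_j(T)\ge0$ for every $j\in T\setminus i$. Since $f(T\setminus i)\le f(T)$, we get $p_j(T\setminus i)\ge p_j(T)$. Hence $T\setminus i$ is feasible.

These increases in payment sum to $q$, and they go to agents whose handicaps are at most $z_i=1$. So the sum $\sum_jz_jp_j$ does not increase when we pass from $T$ to $T\setminus i$. Consequently
$$\Delta_i\le\Psi(T)-\Psi(T\setminus i)\le\ln\frac1{1-q}\le\frac{10}9\,q.$$

The set $T$ also shows that $u_i(x)\ge u_i(1)+(1-x)q$ for all $x\in[0,1]$. By convexity and (3), $\pi_i(x)\ge q$ for almost all $x$. Thus $\Delta_i\le\frac{10}9\mathbb E[p_i(S)\mid z_{-i}]$, and this holds trivially when $\Delta_i=0$. Lemma 3 now gives $\mathbb E[\theta_i]\le(4+\frac{40}9)\,\mathbb E[p_i(S)]$. □

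**Theorem 4.** *For every monotone submodular function, LOTTERY applied to this list with $K=10$ is a truthful Shapley-fair 41-approximation.*

*Proof.* Lemma 8 and inequality (2) with $\beta=1/10$ give $W(b)\le10\Pr[S\ne\emptyset]$, so Lemma 2 applies. Let $X=f(S)$ if $S\ne\emptyset$, and let $X=10M$ otherwise. By Lemma 2, the expected value ALG of the mechanism is at least $\mathbb E[X]/10$. Since $X\ge10M$ always, $\mathrm{ALG}\ge M$.

Suppose that the bids are truthful, and let $T$ attain $\mathrm{FAIR}(N')$. If $f(T)>0$, then $\ln\frac X{10M}\ge\Psi(S)\ge\Psi(T)$, that is,
$$X\ge f(T)\exp\Big(-\sum_{i\in T}z_i\,p_i(T)\Big).$$
Each handicap has mean $2/3$, so Jensen's inequality gives $\mathbb E[X]\ge e^{-2/3}\,\mathrm{FAIR}(N')$. This is also true if $f(T)=0$. By Lemma 7,
$$\mathrm{OPT}(N)\le\mathrm{OPT}(N')+M\le2\,\mathrm{FAIR}(N')+2M\le\big(20e^{2/3}+2\big)\mathrm{ALG}<41\,\mathrm{ALG}.\qquad\square$$

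Together with Theorem 3, this completes the proof of Theorem 1.

## 6 Beyond Shapley Payments

Balkanski and Singer also consider payments based on the nucleolus [24], and we follow their definition. For a vector $\sigma\in\mathbb R^S$ with sum $f(S)$, the *excess* of $T\subseteq S$ is $e(T)=f(T)-\sum_{j\in T}\sigma_j$. The *nucleolus* $\sigma(S)$ is the vector with sum $f(S)$ that lexicographically minimizes the excesses of the nonempty proper subsets, sorted from largest to smallest. This version is also called the prenucleolus. The *nucleolus rule* is $p_i(S)=\sigma_i(S)/f(S)$, with an equal split when $f(S)=0$.

The next lemma is a case of a classical property of this solution [22], and its lower bound is Lemma 12 of [4]. We include the proof for completeness.

**Lemma 9.** *If $f$ is submodular, then $f_{S\setminus i}(i)\le\sigma_i(S)\le f(i)$ for all $i\in S$.*

*Proof.* We may assume $|S|\ge2$. Note that $e(\emptyset)=e(S)=0$.

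Suppose that $\sigma_i(S)>f(i)$. Then $e(T\cup i)<e(T)$ for every $T\subseteq S\setminus i$. In particular $e(S\setminus i)>0$. So every set of maximum excess is nonempty and omits $i$. Moving a small amount from $i$ evenly to the other agents lowers the maximum excess, a contradiction.

Suppose that $\sigma_i(S)<f_{S\setminus i}(i)$. Then $e(T\cup i)>e(T)$ for every $T\subseteq S\setminus i$. In particular $e(i)>0$. So every set of maximum excess is a proper subset that contains $i$. Moving a small amount evenly from the other agents to $i$ again lowers the maximum excess. □

Thus, on submodular functions, both the nucleolus rule and the Shapley rule satisfy the stand-alone condition and the hypothesis of Lemma 7. Neither Lemma 7 nor Theorem 2 requires monotonicity, and taking $\rho=3$ gives the following.

**Theorem 5.** *Let $f$ be a nonnegative submodular function, not necessarily monotone, and let $p$ be the Shapley rule or the nucleolus rule. There is a truthful $p$-fair 1008-approximation.*

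## 7 Extensions and Limits

### 7.1 Complementarities

With complementarities, fairness alone can have an unbounded price [4]. One might still hope that a truthful mechanism could compete with the best fair solution. This is not possible in general.

**Theorem 6.** *For every $k\ge3$ there is a monotone function on $2k+1$ agents with the following property. Every truthful Shapley-fair mechanism has expected value at most $\frac5k\,\mathrm{FAIR}(N)$ on some cost vector for which $\mathrm{FAIR}(N)>0$.*

*Proof.* The agents are $x$, $a_1,\dots,a_k$ and $a_1',\dots,a_k'$. For a set $S$, let $\ell$ be the number of agents $a_j$ in $S$, and let $m$ be the number of pairs $\{a_j,a_j'\}$ contained in $S$. Put $\epsilon=1/k^2$. Define $f(S)=m+\epsilon\ell$ if $x\in S$, and $f(S)=0$ otherwise.

The Shapley value splits the unit value of each triple $\{x,a_j,a_j'\}$ equally among its members, and likewise the value $\epsilon$ of each pair $\{x,a_j\}$. So if $x\in S$ and $m\ge1$, then
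$$p_x(S)=\frac{1/3+\epsilon\ell/(2m)}{1+\epsilon\ell/m},$$
which is strictly increasing in $\ell/m$. Let the cost of $x$ be the value of this expression at $\ell/m=k$. A feasible set that contains $x$ and has $m\ge1$ must then have $\ell=k$ and $m=1$. Every other feasible set has value at most $1/k$.

In the cost vector $c^0$, all agents other than $x$ have cost 0. The vector $c^j$ differs from $c^0$ only in that $a_j$ has cost $1/4$. The set $\{x,a_1,\dots,a_k,a_j'\}$ pays $a_j$ at least $\frac{1/3}{1+1/k}\ge\frac14$. Hence $\mathrm{FAIR}(N)=1+1/k$ under $c^j$.

Let $\gamma_j$ be the probability that the mechanism hires $a_j$ under $c^j$. Under $c^0$, she can earn at least $\gamma_j/4$ in expectation by bidding $1/4$. By truthfulness, her expected payment under $c^0$ is at least $\gamma_j/4$. Payments are nonnegative and sum to at most 1, so $\gamma_j\le4/k$ for some $j$.

Under this $c^j$, every feasible set that omits $a_j$ has value at most $1/k$. The expected value of the mechanism is therefore at most $\gamma_j\mathrm{FAIR}(N)+1/k\le\frac5k\mathrm{FAIR}(N)$. □

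### 7.2 Universal truthfulness

The tickets rely on agents being risk neutral. If the buyer may pay more than the fair shares, and may exceed the budget, money can replace the tickets. A mechanism is *universally truthful* if it is truthful for every outcome of its random choices.

**Theorem 7.** *Under the assumptions of Theorem 2, there is a universally truthful $112\rho$-approximation that hires a feasible set $S$, pays each $i\in S$ at least $p_i(S)$, and spends at most $5/2$ times the budget in expectation.*

*Proof.* With probability $1/2$, hire $i^*$ and pay her 1. Otherwise run HANDICAP, hire the selected set, and pay each member her threshold $\theta_i\ge p_i(S)$.

Fix the seed. As in the proof of Lemma 1, an eligible agent is hired exactly when her bid is at most a number $q_r$ that does not depend on her bid, and she is then paid $q_r$. Ineligible agents, and agents with no fallback at bid 0, are never hired. This is truthful. Lemma 4 bounds the expected spending by $(1+4)/2$, and (4) gives the ratio. □

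## 8 Discussion and Open Questions

For monotone subadditive utilities, a buyer can commit to exact Shapley payments without knowing the costs and still obtain a constant fraction of the optimum, provided that the agents are risk neutral. The bound on thresholds in Lemma 4 holds for any family of sets and any division of the budget. It may therefore be useful in other settings where a formula fixes the payments in advance.

Three questions remain open. The first is whether exact Shapley payments and a constant ratio are compatible with universal truthfulness, even for coverage functions. The second is whether our guarantees can be obtained in polynomial time when Shapley values are easy to compute. The third is the best possible ratio. The lower bound of 3 in [4] applies to every lottery over feasible sets, so for monotone submodular functions the answer lies between 3 and 41.

## References

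[1] Anagnostides, I., Bhawalkar, K., Liaw, C., Mehta, A., Paes Leme, R., Teng, Y., Velegkas, G., and Zheng, W. (2026). Compensation design. arXiv:2607.14438.

[2] Archer, A. and Tardos, É. (2001). Truthful mechanisms for one-parameter agents. In *FOCS*.

[3] Balkanski, E., Garimidi, P., Gkatzelis, V., Schoepflin, D., and Tan, X. (2022). Deterministic budget-feasible clock auctions. In *SODA*.

[4] Balkanski, E. and Singer, Y. (2015). Mechanisms for fair attribution. In *EC*.

[5] Bei, X., Chen, N., Gravin, N., and Lu, P. (2017). Worst-case mechanism design via Bayesian analysis. *SIAM Journal on Computing*, 46(4):1428–1448.

[6] Chen, N., Gravin, N., and Lu, P. (2011). On the approximability of budget feasible mechanisms. In *SODA*.

[7] Cole, R., Gkatzelis, V., and Goel, G. (2013). Mechanism design for fair division: allocating divisible items without payments. In *EC*.

[8] Dobzinski, S. and Ovadia, S. (2017). Combinatorial cost sharing. In *EC*.

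[9] Dobzinski, S., Papadimitriou, C., and Singer, Y. (2011). Mechanisms for complement-free procurement. In *EC*.

[10] Fan, D., Rotello, T. J., and Karimireddy, S. P. (2025). From fairness to truthfulness: rethinking data valuation design. arXiv:2504.05563.

[11] Feige, U. (2009). On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing*, 39(1):122–142.

[12] Goldberg, A. V. and Hartline, J. D. (2003). Envy-free auctions for digital goods. In *EC*.

[13] Greco, G. and Scarcello, F. (2014). Mechanisms for fair allocation problems: no-punishment payment rules in verifiable settings. *Journal of Artificial Intelligence Research*, 49:403–449.

[14] Hart, S. and Mas-Colell, A. (1989). Potential, value, and consistency. *Econometrica*, 57(3):589–614.

[15] Moulin, H. and Shenker, S. (2001). Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory*, 18(3):511–533.

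[16] Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113.

[17] Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73.

[18] Neogi, R., Pashkovich, K., and Swamy, C. (2024). Budget-feasible mechanism design: simpler, better mechanisms and general payment constraints. In *ITCS*.

[19] Neogi, R., Pashkovich, K., and Swamy, C. (2025). An $O(\log\log n)$-approximate budget feasible mechanism for subadditive valuations. In *EC*. arXiv:2506.04665.

[20] Owen, G. (1972). Multilinear extensions of games. *Management Science*, 18(5):64–79.

[21] Paes Leme, R., Schneider, J., and Zhang, H. (2023). Nonbossy mechanisms: mechanism design robust to secondary goals. arXiv preprint.

[22] Peleg, B. and Sudhölter, P. (2007). *Introduction to the Theory of Cooperative Games*. Springer, second edition.

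[23] Russo, L. (1981). On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56:229–237.

[24] Schmeidler, D. (1969). The nucleolus of a characteristic function game. *SIAM Journal on Applied Mathematics*, 17(6):1163–1170.

[25] Shapley, L. S. (1953). A value for n-person games. *Contributions to the Theory of Games*, 2:307–317.

[26] Singer, Y. (2010). Budget feasible mechanisms. In *FOCS*.
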